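# Generic forces in non-diagonal non-semicontinuous variational problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the functionals

$$\mathcal F_\sigma(u)=\int_I\big[g(x,u'(x))+\sigma\cdot u(x)\big]\,dx,\qquad u:I\to\mathbb R^d,$$

where $g$ is continuous and coercive of order $q>1$, but need not be convex or diagonal. We ask which constant forces $\sigma$ exclude oscillations for all boundary values at once. If $g\in C^k$ with $k\ge 6d+3$, almost every $\sigma$ does: the minimizer is unique, all minimizing sequences converge strongly, and the derivative of the minimizer is continuous outside a countable set. If $g\in C^\infty$, the exceptional forces have Hausdorff dimension at most $d-1$, as in the diagonal case. For the countability statement the linear growth of $k$ is necessary. Given $s<1$, $k\ge2$ and $d\ge A(s)k$, we construct $g\in C^k$ such that every $\sigma\ne0$ produces, for suitable boundary values, a set of discontinuities of dimension larger than $s$. If $g$ is merely continuous and independent of $x$, uniqueness and strong convergence hold for almost every $\sigma$ when $d\le4$. Their validity in all dimensions is equivalent to a positive-length form of the Kakeya conjecture for upper Minkowski dimension.

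**Mathematics Subject Classification.** 49J45, 49J05, 28A78, 42B25.

**Keywords and phrases.** Nonconvex functional, strong compactness, Sard theorem, Kakeya set.

## 1. Introduction

Let $I$ be a bounded open interval, and consider the functional

$$\mathcal F(u)=\int_I\big[g(x,u'(x))+h(x,u(x))\big]\,dx$$

on maps $u:I\to\mathbb R^d$ with given boundary values. When $g$ is not convex in its last variable, minimizing sequences may oscillate. Their weak limits then need only minimize the relaxed functional, in which $g$ is replaced by its convex envelope $\overline g$.

Zagatti [20] overcomes this difficulty under structural hypotheses, the main ones being monotonicity in each component of $u$ and a diagonal Hessian for $\overline g$. He adds a viscosity term and a small linear term $\epsilon\,\sigma\cdot u$, where $\sigma$ is a vector of signs. This force drives $u'$ quickly across the regions where $\overline g$ fails to be strictly convex, and the approximate minimizers converge strongly. He leaves open whether the diagonal hypothesis can be weakened. It cannot simply be erased (Example 3.2). However, one of its roles is to indicate which $\sigma$ should be used, and this suggests a different question.

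*Does an arbitrary nonconvex $g$ admit a constant force $\sigma$ which excludes oscillations, whatever the boundary values?*

To isolate the effect of the force we take $h(x,p)=\sigma\cdot p$. A minimizer then exists by Lyapunov's theorem ([3], Chap. 16), and the same is true for concave $h$ by Cellina and Colombo [2]. These results give neither uniqueness nor compactness. Sufficient conditions for existence and for uniqueness in vector problems are due to Raymond [15], and transversality theory was applied to generic nonconvex Lagrangians by Ekeland [4]. Here $g$ is fixed, and only the $d$ components of $\sigma$ are at our disposal.

Suppose that $g$ does not depend on $x$, and let $\Sigma$ be the set where its conjugate $g^*$ is not differentiable. The question amounts to finding a direction such that *every* line with that direction meets $\Sigma$ in a set of length zero. Almost every line would not be enough, since the line is selected by the boundary values. In the diagonal case $\Sigma$ lies in countably many hyperplanes, while in general it lies in countably many curved Lipschitz hypersurfaces. The nearest geometric results that we know bound the directions of segments in the boundary of a convex body [5] and in semialgebraic sets [10]. They do not cover such sets $\Sigma$.

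We prove three results, for integrands which are continuous and coercive of order $q>1$.

1. If $g\in C^k$ with $k\ge6d+3$, almost every force excludes oscillations, and it leaves at most countably many discontinuities of $u'$ (Theorem 4.2). No nondegeneracy of $g$ is required. For $g\in C^\infty$ the exceptional set has dimension at most $d-1$, which is optimal.
2. A number of derivatives proportional to $d$ is necessary for the countability statement. When $d/k$ is large, there are $C^k$ integrands for which every nonzero force produces, for suitable boundary values, a set of discontinuities of dimension close to one (Theorem 5.4).
3. For continuous $g$ independent of $x$, almost every force excludes oscillations when $d\le4$, and in every dimension in which the Kakeya maximal conjecture holds (Theorem 6.1). The Kakeya problem cannot be avoided here: a positive answer in all dimensions is equivalent to a form of the Kakeya conjecture, even if one asks for a single good force and assumes $o(d)$ derivatives (Theorem 6.2).

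Section 2 fixes the hypotheses and reduces the problem to geometry. Section 3 compares a diagonal and a non-diagonal example. The three results are proved in Sections 4, 5 and 6.

## 2. Setting, hypotheses and notations

We write $I=\,]a,b[$. The Lebesgue measure of $E$ is $|E|$, and its convex hull is $\operatorname{co}E$. The symbols $\mathcal H^s$, $\dim_H$ and $\overline{\dim}_M$ denote Hausdorff measure, Hausdorff dimension and upper Minkowski dimension. Every integrand in the paper is subject to the following condition.

**Hypothesis 1.** The function $g:\overline I\times\mathbb R^d\to\mathbb R$ is continuous, and $g(x,\xi)\ge\alpha|\xi|^q-\beta$ for some $\alpha>0$, $\beta\ge0$ and $q>1$.

Given $u_a,u_b\in\mathbb R^d$, we minimize on

$$\mathcal W=\{u\in W^{1,q}(I,\mathbb R^d):u(a)=u_a,\ u(b)=u_b\}.$$

Replacing $g$ by $\overline g$ in $\mathcal F_\sigma$ gives $\overline{\mathcal F}_\sigma$. We denote by $\operatorname{Sing}(u)$ the set of points of $I$ at which $u'$ has no essential limit.

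Let $g^*(x,y)=\max_\xi\,[y\cdot\xi-g(x,\xi)]$, and let $C(x,y)$ be the set of maximizers. The function $g^*$ is continuous. The map $C$ has nonempty values and closed graph, and it is locally bounded. Moreover

$$\partial_y g^*(x,y)=\operatorname{co}C(x,y)=\{\xi:\overline g(x,\xi)-y\cdot\xi+g^*(x,y)=0\}.$$

We set

$$J(y,\sigma)=\{x\in I: C(x,y+x\sigma)\text{ has more than one point}\}.$$

**Definition 2.1.** A vector $\sigma\in\mathbb R^d$ is *transversal* if $|J(y,\sigma)|=0$ for every $y\in\mathbb R^d$. It is *strongly transversal* if $J(y,\sigma)$ is at most countable for every $y\in\mathbb R^d$.

When $g$ does not depend on $x$ we call it *autonomous* and write $C(y)$. In this case $\sigma\neq0$ is transversal if and only if every line parallel to $\sigma$ meets $\Sigma$ in a set of length zero.

The following lemma collects classical facts. Item (iii) is an instance of strong convergence at extreme points, as in [17].

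**Lemma 2.2.** *For $P\in C^1(\overline I,\mathbb R^d)$ set $\mathcal G(u)=\int_I[g(x,u')+P'\cdot u]\,dx$, and define $\overline{\mathcal G}$ using $\overline g$. Call $P$ adapted if some $u\in\mathcal W$ satisfies*

$$u'(x)\in\operatorname{co}C(x,P(x))\quad\text{a.e.}\tag{2.1}$$

*(i) There is $y\in\mathbb R^d$ such that $P+y$ is adapted.*

*(ii) Let $P$ be adapted. The minimizers of $\overline{\mathcal G}$ are the solutions of (2.1) in $\mathcal W$, and those of $\mathcal G$ are the solutions of $u'\in C(x,P(x))$ in $\mathcal W$. The two minima exist and coincide. Each minimizer of $\overline{\mathcal G}$ is a uniform limit of minimizers of $\mathcal G$.*

*(iii) If, in addition, $C(x,P(x))$ is a singleton for a.e. $x$, then the minimizer is unique, and every minimizing sequence of either functional converges to it in $W^{1,q}$.*

*Proof.* We use Aumann's form of Lyapunov's theorem [1]: a bounded measurable map with compact values in $\mathbb R^d$ has the same set-valued integral as its convex hull.

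(i) The convex function $y\mapsto\int_I g^*(x,P(x)+y)\,dx$ is finite and superlinear, so $u_b-u_a$ is a subgradient at some $y$. The subdifferential of the integral is the integral of the subdifferentials ([9], Sect. 8.3). Hence $P+y$ is adapted.

(ii) Let $R(x,\xi)=\overline g(x,\xi)-P(x)\cdot\xi+g^*(x,P(x))\ge0$. Integration by parts gives

$$\overline{\mathcal G}(u)=c+\int_IR(x,u')\,dx\qquad\text{on }\mathcal W,$$

with a constant $c$. The same identity holds for $\mathcal G$, with $g$ in place of $\overline g$. Let $u$ solve (2.1). Aumann's theorem, applied on each interval of a fine partition, gives a solution of $v'\in C(x,P(x))$ which agrees with $u$ at the nodes. Since $C(x,P(x))$ is bounded, $v$ is uniformly close to $u$. All the assertions follow.

(iii) Let $u$ be the only solution of (2.1) in $\mathcal W$. Along a minimizing sequence, $R(\cdot,u_n')\to0$ in $L^1$. The function $R(x,\cdot)$ is continuous and coercive, and for a.e. $x$ it vanishes only at $u'(x)$. Thus every subsequence has a further subsequence along which $u_n'\to u'$ a.e. Since $|u_n'|^q\le c'(1+R(x,u_n'))$, Vitali's theorem applies. □

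**Proposition 2.3.** *The following conditions are equivalent.*

*(a) The vector $\sigma$ is transversal.*

*(b) For all boundary values, $\mathcal F_\sigma$ and $\overline{\mathcal F}_\sigma$ have the same unique minimizer $u$, and all their minimizing sequences converge to $u$ in $W^{1,q}$.*

*If $\sigma$ is strongly transversal, then in addition $\operatorname{Sing}(u)$ is at most countable.*

*Proof.* Lemma 2.2 with $P(x)=y+x\sigma$ shows that (a) implies (b). Any selection of $C(x,P(x))$ is continuous at the points of $I\setminus J(y,\sigma)$, which gives the last assertion.

Suppose that $J=J(y,\sigma)$ has positive measure. Take measurable selections $\xi,\zeta$ of $C(x,y+x\sigma)$ which differ on $J$. Take also a nonzero $\theta\in L^\infty(I)$, vanishing outside $J$, with $|\theta|\le\frac12$ and $\int_I\theta(\xi-\zeta)\,dx=0$. Then $\frac12(\xi+\zeta)\pm\theta(\xi-\zeta)$ are the derivatives of two minimizers of $\overline{\mathcal F}_\sigma$ with equal boundary values. □

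Transversality also controls some nonlinear potentials. The next statement is a non-diagonal counterpart of Theorem 5.2 in [20], and it needs no uniqueness assumption.

**Proposition 2.4.** *Let $g$ be autonomous, let $\sigma\ne0$ be transversal, and let $h$ and $h_p$ be continuous on $\overline I\times\mathbb R^d$. Let $\overline u$ minimize $\int_I[\overline g(u')+h(x,u)]\,dx$ on $\mathcal W$. If $h_p(x,\overline u(x))$ is a nonzero multiple of $\sigma$ for every $x\in\overline I$, then $\overline u$ minimizes $\mathcal F$.*

*Proof.* Compare $\overline u$ with $\overline u+t(v-\overline u)$ for $v\in\mathcal W$, use the convexity of $\overline g$, and let $t\downarrow0$. This shows that $\overline u$ minimizes $\overline{\mathcal G}$ for $P'=h_p(x,\overline u)$. Choose $P$ adapted. It is a bi-Lipschitz parametrization of a segment parallel to $\sigma$, so $C(P(x))$ is a singleton a.e. Therefore $\overline u'\in C(P)$ and $g(\overline u')=\overline g(\overline u')$ a.e. □

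## 3. Examples

**Example 3.1.** Let $g(\xi)=\sum_i(\xi_i^2-1)^2$. Then $\Sigma$ is the union of the coordinate hyperplanes. A vector is strongly transversal if all its components are nonzero, and it is not transversal otherwise. This accounts for the sign vectors of [20]. It also shows that the exceptional forces of a smooth integrand can have dimension $d-1$.

**Example 3.2.** Let $d=2$ and $g(\xi)=\min\{\frac12|\xi|^2,\frac14|\xi|^2+1\}$. Then $\Sigma$ is the circle $|y|=\sqrt2$, and $C(y)=\{y,2y\}$ on it. Since $g>\overline g$ on $\{|\xi|=2\}$, we may make $g$ smooth there without changing $C$. Every $\sigma\ne0$ is strongly transversal.

Now let $\Gamma$ be any nonempty open cone. Let $P$ run smoothly along a short arc of $\Sigma$, with $P'(\overline I)\subset\Gamma$. Take $\overline u$ with $\overline u'=\frac32P$, use its boundary values, and set

$$h(x,p)=P'(x)\cdot p+\epsilon\Big(\sqrt{1+|p-\overline u(x)|^2}-1\Big).$$

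For small $\epsilon>0$ we have $h_p\in\Gamma$ everywhere. By Lemma 2.2(ii), $\inf\mathcal F=\min\mathcal G$. A minimizer of $\mathcal F$ would therefore equal $\overline u$ and minimize $\mathcal G$, which is impossible because $\overline u'\notin C(P)$.

Thus, without diagonal structure, there may be no open cone of forces which guarantees existence. Taking the positive quadrant for $\Gamma$, we see that separate monotonicity alone is not enough.

## 4. The compactness result

We use the Sard–Federer theorem ([7], Thm. 3.4.3). If $f$ is a $C^r$ map, $r\ge1$, from an $m$-dimensional $C^r$ manifold to a Euclidean space, and $\nu<m$, then the image of $\{\operatorname{rank}Df\le\nu\}$ is $\mathcal H^{\nu+(m-\nu)/r}$-null. In the following consequence, the required smoothness depends on the dimension of a kernel and not on the number of unknowns.

**Lemma 4.1.** *Let $F=F(z,\sigma)$ be a $C^r$ map from an open subset of $\mathbb R^N\times\mathbb R^d$ to $\mathbb R^M$, and let $n,r\ge1$. Let $A$ be the set of points where*

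$$F=0,\qquad\dim\ker F_z\le n,\qquad\operatorname{rank}DF>\operatorname{rank}F_z.$$

*Then the projection of $A$ onto $\mathbb R^d$ is $\mathcal H^{d-1+n/r}$-null.*

*Proof.* It suffices to treat the part $A_\rho$ of $A$ where $\operatorname{rank}F_z=\rho$, with $N-n\le\rho\le N$. For each choice $\tilde F$ of $\rho+1$ components of $F$, the set

$$Z=\{\tilde F=0,\ \operatorname{rank}D\tilde F=\rho+1\}$$

is a $C^r$ manifold of dimension $d-1+N-\rho$. These finitely many manifolds cover $A_\rho$. If $\rho=N$, they have dimension $d-1$ and we are done.

Let $\rho<N$. At a point of $Z\cap A_\rho$ the projection $Z\to\mathbb R^d$ has rank at most $d-1$. Otherwise the range of $\tilde F_\sigma$ would lie in that of $\tilde F_z$, and $D\tilde F$ would have rank at most $\rho$. The Sard–Federer theorem with $\nu=d-1$ concludes the proof. □

**Theorem 4.2.** *Assume Hypothesis 1, and let $g\in C^k(I\times\mathbb R^d)$ with $k\ge2$. The set $\mathcal E$ of vectors which are not strongly transversal satisfies*

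$$\mathcal H^{\,d-1+\frac{6d+2}{k-1}}(\mathcal E)=0.$$

*In particular $|\mathcal E|=0$ if $k\ge6d+3$, and $\dim_H\mathcal E\le d-1$ if $g\in C^\infty$. For $\sigma\notin\mathcal E$ and all boundary values, $\mathcal F_\sigma$ has a unique minimizer $u$, every minimizing sequence converges to $u$ in $W^{1,q}$, and $\operatorname{Sing}(u)$ is at most countable.*

*Proof.* By Proposition 2.3 we only have to estimate $\mathcal E$. Fix $\sigma\in\mathcal E$ and $y$ such that $J(y,\sigma)$ is uncountable.

*Step 1. Choice of the points.* Locally on $I$, the function $\gamma(x)=g^*(x,y+x\sigma)$ is a maximum of functions of $x$ with uniformly bounded second derivatives. It is therefore locally semiconvex, and differentiable outside a countable set. At a point of differentiability,

$$\gamma'(x)=\sigma\cdot\xi-g_x(x,\xi)\qquad\text{for all }\xi\in C(x,y+x\sigma),\tag{4.1}$$

since each function attaining the maximum touches $\gamma$ from below. Choose distinct differentiability points $x_1,\dots,x_{d+1}\in J(y,\sigma)$. For each $j$ choose $\xi_j\ne\zeta_j$ in $C(x_j,y+x_j\sigma)$.

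*Step 2. The equations at one point.* For $w=(x,\xi,\zeta)\in I\times\mathbb R^{2d}$ define a $C^{k-1}$ map $\Phi=(\Phi^1,\Phi^2,\Phi^3)$, with values in $\mathbb R^{2d+1}$, by

$$\begin{aligned}
\Phi^1(w,y,\sigma)&=g_\xi(x,\xi)-y-x\sigma,\\
\Phi^2(w,y,\sigma)&=g_\xi(x,\zeta)-y-x\sigma,\\
\Phi^3(w,y,\sigma)&=g(x,\xi)-g(x,\zeta)-(y+x\sigma)\cdot(\xi-\zeta).
\end{aligned}$$

It vanishes at $w_j=(x_j,\xi_j,\zeta_j)$, where we now evaluate its derivatives. For a row vector $\lambda=(\lambda',\lambda'',c)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ we have

$$\lambda\Phi_y=-\Lambda_j(\lambda),\qquad\lambda\Phi_\sigma=-x_j\Lambda_j(\lambda),\qquad\text{where }\Lambda_j(\lambda)=\lambda'+\lambda''+c(\xi_j-\zeta_j).\tag{4.2}$$

Put $L_j=\{\lambda:\lambda\Phi_w=0\}$ and $V_j=\Lambda_j(L_j)\subset\mathbb R^d$. The equations $\Phi^1=\Phi^2=0$ and (4.1) give $\Phi^3_w=0$. Hence $L_j$ is defined by

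$$\lambda'g_{\xi\xi}(x_j,\xi_j)=0,\qquad\lambda''g_{\xi\xi}(x_j,\zeta_j)=0,\qquad\lambda'\Phi^1_x+\lambda''\Phi^2_x=0,$$

with $c$ arbitrary. In particular $0\ne\xi_j-\zeta_j\in V_j$.

The further condition $\lambda'\Phi^1_x=0$ defines a subspace of $L_j$ of codimension at most one. This subspace is a product $N'\times N''\times\mathbb R$, and both $N'$ and $N''$ are contained in $V_j$. Thus

$$\dim L_j\le2\dim V_j+2.\tag{4.3}$$

*Step 3. The first linear dependence.* The $d+1$ spaces $V_j$ are nonzero. So there is a least $m$, with $2\le m\le d+1$, such that the sum $V_1+\dots+V_m$ is not direct. Let $\nu\le d$ be the dimension of this sum. The first $m-1$ spaces are independent, whence $\sum_{j\le m}\dim V_j\le2\nu$. Define

$$z=(y,w_1,\dots,w_m),\qquad F(z,\sigma)=\big(\Phi(w_j,y,\sigma)\big)_{j\le m}.$$

By (4.2), the left kernel of $F_z$ consists of the $(\lambda_j)\in\prod_j L_j$ with $\sum_j\Lambda_j(\lambda_j)=0$. By (4.3), its dimension is

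$$\sum_{j\le m}\dim L_j-\nu\le3\nu+2m\le5d+2.$$

The matrix $F_z$ has $d$ more columns than rows, so $\dim\ker F_z\le6d+2$.

Now take $v_j=\Lambda_j(\lambda_j)$ with $\lambda_j\in L_j$, not all $v_j$ zero, such that $\sum_{j\le m} v_j=0$. Some $v_j$ with $j<m$ is nonzero. Since $V_1,\dots,V_{m-1}$ are independent and the $x_j$ are distinct,

$$\sum_{j\le m}x_jv_j=\sum_{j<m}(x_j-x_m)v_j\ne0.$$

By (4.2), the row vector $(\lambda_j)$ annihilates $F_z$ but not $F_\sigma$. Hence $\operatorname{rank}DF>\operatorname{rank}F_z$.

The map $F$ depends only on $g$ and $m$. Therefore $\mathcal E$ is covered by $d$ sets to which Lemma 4.1 applies, with $n=6d+2$ and $r=k-1$. □

## 5. Lowering the smoothness of $g$

Let $\mathcal T$ be a nonempty family of nonempty subsets of $[0,1]$, closed under finite intersections. We call $K\subset\mathbb R^m$ a *$\mathcal T$-set* if for every $v\in[0,1]^m$ there are $z\in\mathbb R^m$ and $T\in\mathcal T$ with $z+Tv\subset K$. Unit cubes are $\mathcal T$-sets, and so are finite products of $\mathcal T$-sets. We call $K\subset\mathbb R^m$ *thin* if it is compact and $\overline{\dim}_MK<m$.

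The first lemma turns a thin $\mathcal T$-set into a counterexample to Sard's theorem of Whitney's type [18], with a $\mathcal T$-set in every critical level. Its random step is in the spirit of [8]. Cartesian powers are used to gain codimension, as in [12].

**Lemma 5.1.** *Suppose that a thin $\mathcal T$-set exists. Then there is $A$ with the following property. For all integers $k\ge1$ and $N\ge Ak$ there are $\varphi\in C^k(\mathbb R^N)$ and a ball $B$ such that $B\cap\{\varphi=\lambda\}$ is a $\mathcal T$-set for every $\lambda\in[0,1]$.*

*Proof.* Passing to a Cartesian power, we obtain a compact $\mathcal T$-set $K\subset\mathbb R^m$ which is covered by $Cr^{5-m}$ balls of radius $r$, for every $r\in\,]0,1]$. Let $\mathcal L$ be the family of closed segments, possibly degenerate, with endpoints in $K$. For the Hausdorff distance, $\mathcal L$ has an $r$-dense subfamily with at most $Cr^{-2m}$ elements. Here and in Step 1, the constants $C$ depend only on $K$ and $m$.

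*Step 1. Separated copies.* We construct $\rho\in\,]0,1[$ and uniformly bounded $\mathcal T$-sets $K_\omega$, indexed by $\omega\in\{0,1\}^{\mathbb N}$, such that

$$\operatorname{dist}(K_\omega,K_{\omega'})\ge r_j:=\rho^{mj}\qquad\text{whenever }\omega_j\ne\omega'_j.\tag{5.1}$$

Let $R=2m+1$ and $\rho\le1/(2R)$. Take independent random points $X_j(e,i)$, for $j\ge1$, $e\in\{0,1\}$ and $1\le i\le R$. The point $X_j(e,i)$ is uniformly distributed in the ball of radius $\rho^j$ about the origin.

Let $Z_j$ be the set of all sums $\sum_{l\ne j}X_l(e_l,i_l)$. Truncating the sums at $l=mj$, we cover $Z_j$ by at most $(2R)^{mj}\le r_j^{-1}$ balls of radius $r_j$. For $L\in\mathcal L$, the set

$$E(L,j,e)=K-L+Z_j-Z_j+\{X_j(1-e,i):1\le i\le R\}$$

is thus covered by $Cr_j^{5-m}r_j^{-1}r_j^{-2}$ balls of radius $4r_j$. Its $2r_j$-neighbourhood has volume at most $Cr_j^2$.

This set is independent of $X_j(e,1),\dots,X_j(e,R)$, and each of these points is uniform in a ball of volume comparable to $r_j$. So the probability that all $R$ points lie in that neighbourhood is at most $(Cr_j)^R$. We sum over $L$ in an $r_j$-dense subfamily, over $e$ and over $j$. The total is at most $C\sum_jr_j$, which is less than one for small $\rho$.

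Fix such a $\rho$ and an outcome which avoids all these events. By density, for every $L\in\mathcal L$, $j$ and $e$ there is an index $i=i(L,j,e)$ with

$$\operatorname{dist}\big(X_j(e,i),E(L,j,e)\big)\ge r_j.\tag{5.2}$$

Define

$$Y(L,\omega)=\sum_jX_j\big(\omega_j,i(L,j,\omega_j)\big),\qquad K_\omega=\bigcup_{L\in\mathcal L}\big((L\cap K)+Y(L,\omega)\big).$$

Every set $z+Tv\subset K$ lies in some $L\in\mathcal L$, so $K_\omega$ is a $\mathcal T$-set. Suppose that $\omega_j\ne\omega_j'$. A point of $(L\cap K)+Y(L,\omega)$ minus a point of $K_{\omega'}$ equals $X_j(\omega_j,i(L,j,\omega_j))$ minus a point of $E(L,j,\omega_j)$. Hence (5.2) gives (5.1).

*Step 2. Extension.* Fix an integer $H$ with $2^{-H}\le\rho^m$, and put $n=H(k+1)$ and $A=2mH$. Then $N\ge Ak$ implies $N\ge mn$. For each $\lambda\in[0,1]$ fix a binary expansion $\lambda=\sum_l\lambda_l2^{-l}$, and set

$$\omega^i=(\lambda_i,\lambda_{n+i},\lambda_{2n+i},\dots)\quad(1\le i\le n),\qquad K^\lambda=K_{\omega^1}\times\dots\times K_{\omega^n}\times[0,1]^{N-mn}.$$

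These are $\mathcal T$-sets contained in a fixed ball. Let $\lambda\ne\lambda'$, and let $(j-1)n+i$ be the first place where their digits differ. By (5.1),

$$|\lambda-\lambda'|\le2^{-(j-1)n}\le2^nr_j^{k+1}\le2^n\operatorname{dist}(K^\lambda,K^{\lambda'})^{k+1}.$$

So the function $\varphi$ equal to $\lambda$ on $K^\lambda$ is well defined, and $|\varphi(z)-\varphi(z')|\le2^n|z-z'|^{k+1}$. It extends to the closure of its domain with the same inequality. Prescribe zero derivatives of orders $1,\dots,k$ on this closed set. The remainder condition of Whitney's extension theorem ([7], Thm. 3.1.14) then reduces to $\varphi(z)-\varphi(z')=o(|z-z'|^k)$, which holds uniformly. Hence $\varphi$ has a $C^k$ extension to $\mathbb R^N$. □

Next we turn $\varphi$ into an integrand.

**Lemma 5.2.** *Suppose that a thin $\mathcal T$-set exists, and let $A$ be as in Lemma 5.1. Let $k\ge2$, $d\ge Ak+2$ and $\eta\in C^\infty(\mathbb R)$. There is $g\in C^k(\mathbb R^d)$, equal to $\frac12|\xi|^2$ outside a compact set, with the following property.*

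*For every $\sigma\ne0$ there are a positive multiple $\tau$ of $\sigma$, a point $y$, a set $T\in\mathcal T$, and continuous maps $\psi_1:[0,1]\to\mathbb R$ and $\xi_\pm:[0,1]\to\mathbb R^d$, such that $\psi_1=\eta$ on $T$, $\xi_+\ne\xi_-$ everywhere, and*

$$C(y+t\tau)=\begin{cases}\{\xi_+(t)\}&\text{if }\psi_1(t)>0,\\ \{\xi_-(t)\}&\text{if }\psi_1(t)<0,\\ \{\xi_+(t),\xi_-(t)\}&\text{if }\psi_1(t)=0.\end{cases}\tag{5.3}$$

*Proof. Step 1. A defining function.* Take $\varphi$ and $B$ from Lemma 5.1 with $N=d-2$. On $\mathbb R\times\mathbb R^N\times\mathbb R$ set

$$\psi_0(t,z,r)=r-t\varphi(z)+\eta(t).$$

Its gradient never vanishes. Let $\tau=(1,v,\lambda)$ with $(v,\lambda)\in[0,1]^{N+1}$. Choose $z$ and $T$ with $z+Tv\subset B\cap\{\varphi=\lambda\}$, and put $y=(0,z,0)$. Then $\psi_0(y+t\tau)=\eta(t)$ for $t\in T$. All the segments $y+[0,1]\tau$ lie in one closed ball $D_0$.

The positive multiples of these vectors $\tau$ contain an open cone, and finitely many rotations of that cone cover $\mathbb R^d\setminus\{0\}$. Follow each rotation by a translation, so that the images of $D_0$ become disjoint, and call their union $D$. Choose a compactly supported $\psi\in C^k(\mathbb R^d)$ which agrees, near each image of $D_0$, with the corresponding copy of $\psi_0$.

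*Step 2. The integrand.* For small $\epsilon>0$ the functions $G_\pm(y)=\frac12|y|^2\pm\epsilon\psi(y)$ are uniformly convex. Their conjugates $G_\pm^*$ are of class $C^k$, and they equal $\frac12|\xi|^2$ outside the support of $\psi$. Put

$$G=\max\{G_+,G_-\},\qquad Q_\pm=\nabla G_\pm\big(D\cap\{\pm\psi\ge0\}\big).$$

The compact sets $Q_+$ and $Q_-$ are disjoint. Indeed, a common point $\nabla G_+(y)=\nabla G_-(y')$ would be a subgradient of the strictly convex function $G$ at both $y$ and $y'$. Then $y=y'$ and $\nabla\psi(y)=0$, which does not happen on $D$.

Take a smooth $\chi:\mathbb R^d\to[0,1]$ equal to $1$ on $Q_+$ and to $0$ on $Q_-$, and define

$$g=\chi G_+^*+(1-\chi)G_-^*.$$

For $y\in D$ we have

$$g(\xi)-y\cdot\xi+G(y)=\chi(\xi)A_+(\xi)+(1-\chi(\xi))A_-(\xi),$$

where $A_\pm(\xi)=G_\pm^*(\xi)-y\cdot\xi+G(y)\ge0$. The function $A_\pm$ vanishes exactly when $\pm\psi(y)\ge0$ and $\xi=\nabla G_\pm(y)$. In that case $\xi\in Q_\pm$, so the whole right side vanishes. Conversely, the right side can vanish only if $A_+$ or $A_-$ does.

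Thus $C(y)$ consists of the points $\nabla G_\pm(y)$ for which $\pm\psi(y)\ge0$. Restricting $\psi$ and $\nabla G_\pm$ to the copies of the segments of Step 1 gives (5.3). □

We now produce thin sets. At a single scale the construction is a variant of Wolff's example of a Furstenberg set [19], and the set of times is of Jarník type.

**Lemma 5.3.** *For every $s\in\,]0,1[$ there are a compact set $T\subset[0,1]$ with $\dim_HT>s$ and a thin $\{T\}$-set.*

*Proof.* Fix $\epsilon>0$ and an integer $H$ with $1-\epsilon-1/H>s$ and $H(1-\epsilon)>2$. Let $n_0=1$, let $n_1$ be a large integer, and put $n_{j+1}=n_j^H$ and $Q_j=n_j^{1-\epsilon}$ for $j\ge1$.

*Step 1. The times.* Let $D_j$ be the set of $t\in[0,1]$ such that

$$\frac t{1+t/n_j}=\frac r\nu,\qquad\nu\text{ prime},\quad Q_j/2\le\nu\le Q_j,\quad r\in\{1,\dots,\nu-1\}.\tag{5.4}$$

The derivative of the left side lies in $[\frac49,1]$. Hence the points of $D_j$ are $Q_j^{-2}$-separated. By the prime number theorem, a subinterval of $]0,1[$ of length $\ell\ge10/Q_j$ contains at least $c\ell Q_j^2/\log Q_j$ of them.

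Start from $[0,1]$. In each interval of generation $j-1$, keep the closed intervals of length $n_j^{-2}$ centred at the points of $D_j$ in its middle half. For $n_1$ large, their number is at least

$$m_j=\big\lfloor c'\,n_{j-1}^{-2}Q_j^2/\log Q_j\big\rfloor\ge2,$$

and the gaps between them are at least $e_j=\frac12Q_j^{-2}$. Let $T$ be the resulting Cantor set. The standard estimate for such constructions ([6], Example 4.6) gives

$$\dim_HT\ge\liminf_j\frac{\log(m_1\cdots m_{j-1})}{-\log(m_je_j)}\ge1-\epsilon-\frac1H>s.$$

Here we used $\log m_{j-1}\sim(2-2\epsilon-2/H)\log n_{j-1}$ and $-\log(m_je_j)\sim2\log n_{j-1}$.

*Step 2. The lines.* Put $\delta_j=(n_0\cdots n_j)^{-2}$. Expand each $v\in[0,1]$ as $v=\sum_{j\ge1}\delta_j(i_jn_j+l_j)$, with integers $0\le i_j,l_j<n_j$. The affine function

$$\ell_v(t)=\sum_{j\ge1}\delta_{j-1}f_j(t),\qquad f_j(t)=\frac{i_jt+l_j(1+t/n_j)}{n_j},$$

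has slope $v$. Each $f_j$ has slope in $[0,1]$, and $0\le f_j\le2$ on $[0,1]$.

At a point satisfying (5.4) we have

$$f_j(t)=\frac{1+t/n_j}{n_j\nu}\,(i_jr+l_j\nu).$$

This takes at most $3n_j^{2-\epsilon}$ values as $(i_j,l_j)$ varies. So, for fixed $t\in T$, the number $f_j(t)$ lies within $n_j^{-2}$ of one of at most $3n_j^{2-\epsilon}$ values. The earlier digits have $\delta_{j-1}^{-1}$ possible choices, and the later terms contribute at most $4\delta_j$. Therefore $K_t=\{\ell_v(t):v\in[0,1]\}$ is covered by at most $3n_j^{-\epsilon}/\delta_j$ intervals of length $6\delta_j$.

Let $\delta_{j+1}<\rho\le\delta_j$ with $j\ge1$. Then $1/\rho\le n_{j+1}^4=n_j^{4H}$. Subdividing the intervals above, we cover $K_t$ by

$$Cn_j^{-\epsilon}/\rho\le C\rho^{\kappa-1}$$

intervals of length $\rho$, where $\kappa=\epsilon/(4H)$ and $C$ does not depend on $t\in T$.

Finally, let $K$ be the closure of $\bigcup_{t\in T}(K_t)^m$ in $\mathbb R^m$. It is a compact $\{T\}$-set. Using a $\rho$-net in $T$ and the bound on the slopes, we find $\overline{\dim}_MK\le1+m(1-\kappa)$. This is less than $m$ when $m>1/\kappa$. □

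**Theorem 5.4.** *For every $s\in\,]0,1[$ there is $A(s)$ with the following property. If $k\ge2$ and $d\ge A(s)k$, there is $g\in C^k(\mathbb R^d)$, equal to $\frac12|\xi|^2$ outside a compact set, such that for every $\sigma\ne0$ one can choose boundary values for which every minimizer $u$ of $\mathcal F_\sigma$ or of $\overline{\mathcal F}_\sigma$ satisfies*

$$\dim_H\operatorname{Sing}(u)>s.$$

*Proof.* Take $T$ from Lemma 5.3, and fix $s'$ with $s<s'<\dim_HT$. By Frostman's lemma, $T$ carries a probability measure $\mu$ which gives mass at most $C\ell^{s'}$ to each interval of length $\ell$. Remove from $T$ an open set of small $\mu$-measure which contains $0$, $1$ and a countable dense subset of $T$. The remainder $T'$ is compact, $\mu(T')>0$, and every point of $T'$ is an accumulation point of $T\setminus T'$.

We can therefore choose pairwise disjoint finite sets $F_n\subset T\setminus T'$, with $F_n$ at Hausdorff distance at most $1/n$ from $T'$. Each point of $\bigcup_nF_n$ is isolated in this union. Summing small bumps on disjoint intervals, we obtain $\eta\in C^\infty(\mathbb R)$ with $(-1)^n\eta>0$ on $F_n$. Let $g$ be given by Lemma 5.2 for $\mathcal T=\{T\}$ and this $\eta$. We may take $A(s)=A+1$.

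Given $\sigma\ne0$, take $y$ and $\tau=c\sigma$ as in that lemma. Put

$$t(x)=t_1+x/c,\qquad P(x)=y+t(x)\tau,$$

where $t_1$ is chosen so that $\mu(T'\cap t(I))>0$. Then $P'=\sigma$. Let $u_b-u_a$ be the integral of a measurable selection of $C(P(x))$, so that $P$ is adapted. By Lemma 2.2, every minimizer $u$ of either functional satisfies (2.1).

Let $x_0\in I$ with $t(x_0)\in T'$. Arbitrarily close to $t(x_0)$ there are intervals on which $\psi_1>0$ and intervals on which $\psi_1<0$. By (5.3), on the corresponding intervals $u'$ equals $\xi_+(t(x))$ and $\xi_-(t(x))$, respectively, almost everywhere. Since $\xi_+\ne\xi_-$ at $t(x_0)$, we get $x_0\in\operatorname{Sing}(u)$. The set of these points has dimension at least $s'$. □

**Remark 5.5.** Let $k(d)$ be the least $k$ such that almost every force is strongly transversal for every $C^k$ integrand in dimension $d$. Theorems 4.2 and 5.4 give $cd\le k(d)\le6d+3$ for large $d$, with an absolute constant $c>0$. We have not optimized the constants.

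## 6. Removing the smoothness of $g$

In this section $g$ is autonomous and only satisfies Hypothesis 1. Theorem 5.4 rules out strong transversality in general, but it leaves room for transversality.

A $\delta$-tube is the $\delta$-neighbourhood of a unit segment. The Kakeya maximal estimate in $\mathbb R^d$ with exponent $p>1$ is the bound

$$\Big\|\sum_\Theta\mathbf 1_\Theta\Big\|_{p/(p-1)}\le C_\epsilon\,\delta^{1-d/p-\epsilon}\qquad\text{for all }\epsilon>0,\tag{6.1}$$

for families of $\delta$-tubes $\Theta$ with $\delta$-separated directions. The maximal conjecture asserts it for $p=d$. For $d=4$ it holds with some $p>3$, by Katz and Zahl [11].

We begin with a reduction. A finite convex function is differentiable outside countably many Lipschitz hypersurfaces [21]. Hence $\Sigma$ is covered by countably many compact sets $S$, each of which is covered by $C\delta^{1-d}$ balls of radius $\delta$ for all $\delta\le1$. For such an $S$ and $n\in\mathbb N$, put

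$$V=\Big\{\sigma:\ \tfrac1n\le|\sigma|\le n,\ \ \big|\{x\in\overline I:y+x\sigma\in S\}\big|\ge\tfrac1n\ \text{ for some }y\Big\}.\tag{6.2}$$

This set is compact, since the relevant $y$ are bounded and the measure in (6.2) is upper semicontinuous in $(y,\sigma)$. If the non-transversal vectors do not form a null set, then $|V|>0$ for some $S$ and $n$.

**Theorem 6.1.** *Let $g$ be autonomous and satisfy Hypothesis 1. Suppose that $d\le4$, or that (6.1) holds in $\mathbb R^d$ for some $p>d-1$. Then almost every $\sigma\in\mathbb R^d$ is transversal.*

*Proof.* Assume (6.1), and suppose that $|V|>0$. For small $\delta$ there are at least $c\delta^{1-d}$ unit segments with $\delta$-separated directions, each meeting $S$ in length at least $c$. Each of the corresponding tubes meets the $\delta$-neighbourhood $S_\delta$ of $S$ in volume at least $c'\delta^{d-1}$. Since $|S_\delta|\le C\delta$, Hölder's inequality gives

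$$cc'\le\int_{S_\delta}\sum_\Theta\mathbf 1_\Theta\le C_\epsilon\,\delta^{1-(d-1)/p-\epsilon}.$$

For small $\epsilon$ this is false as $\delta\to0$.

The case $d=4$ follows from [11]. For $d<4$, apply that case to $g(\xi)+|\xi'|^q$ with $\xi'\in\mathbb R^{4-d}$. The conjugate of this integrand has singular set $\Sigma\times\mathbb R^{4-d}$. □

The precise form of the Kakeya conjecture that corresponds to our problem is the following.

**(K)** *For every $n$, if a compact set $K\subset\mathbb R^n$ meets some line of each direction in a set of positive length, then $\overline{\dim}_MK=n$.*

Such sets are discussed by Keleti and Máthé [13]. Statement (K) follows from the maximal conjecture, and it implies the usual conjecture for upper Minkowski dimension. We shall use Lemma 1.2 of [13]: if $V\subset\mathbb R^d$ is measurable and $|V|>0$, there is a compact set $E$ with $\overline{\dim}_ME=0$ such that $V+E$ has nonempty interior.

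**Theorem 6.2.** *For autonomous integrands satisfying Hypothesis 1, the following statements are equivalent.*

*(a) Statement (K) holds.*

*(b) For every $d$ and every $g$ on $\mathbb R^d$, almost every $\sigma$ is transversal.*

*(c) There are integers $k_d=o(d)$ such that, for every $d$, every $g\in C^{k_d}(\mathbb R^d)$ has at least one transversal vector.*

*Proof.* Suppose that (b) fails. Take $S$ and $V$ as in (6.2) with $|V|>0$, and take $E$ as above. The compact set

$$K=\{(x,y+xe):x\in\overline I,\ y\in S,\ e\in E\}\subset\mathbb R^{d+1}$$

is a Lipschitz image of $\overline I\times S\times E$, so $\overline{\dim}_MK\le d$. For all $\sigma\in V$ and $e\in E$, it meets a line of direction $(1,\sigma+e)$ in positive length. These directions contain an open set. A finite union of rotations of $K$ therefore contradicts (K). Hence (a) implies (b), and clearly (b) implies (c).

Suppose now that a set $K$ contradicts (K). Let $\mathcal T$ consist of the measurable subsets of $[0,1]$ with right density one at $0$. This family is closed under finite intersections. Starting each line at a density point of its intersection with $K$, we see that $K$ is a thin $\mathcal T$-set.

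Let $k_d=o(d)$. For large $d$, Lemma 5.2 applies with $k=\max\{2,k_d\}$ and $\eta=0$. By (5.3), the set $\Sigma$ of the resulting integrand meets some line of each direction in positive length. No $\sigma\ne0$ is transversal. Neither is $\sigma=0$, because $\Sigma\neq\emptyset$. So (c) fails. □

**Remark 6.3.** For merely continuous integrands and $d\ge5$, our positive result is conditional on (6.1) or on (K). According to [14], a recent manuscript settles the local smoothing conjecture, which is known to imply the Kakeya maximal conjecture (see [16]). We have not examined that manuscript, and nothing above depends on it. If it is correct, Theorem 6.1 applies in every dimension. Theorems 4.2 and 5.4 are unconditional.
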